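\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\states}{\mathbb S}
\newcommand{\G}{\mathbb G}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathbb M}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F}
\newcommand{\U}{\mathbb U}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Converse Lyapunov Theorem for Homogeneous Feller Chains\\ under Convergence in Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
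\maketitle

\begin{abstract}
We study controlled Markov chains whose closed loop is Feller and homogeneous of degree one, such as linear systems with multiplicative noise under continuous homogeneous feedback.
The positive part of the logarithmic one-step growth is assumed to have a bounded moment of some order $\alpha>1$.
We prove that convergence to the goal in probability, from each initial state separately, implies the existence of a locally Lipschitz Lyapunov function, and hence uniform exponential bounds on whole trajectories.
No convergence rate, overshoot bound, irreducibility or invertibility is assumed.
For $\alpha=2$ it even suffices that the distance to the goal be at most half its initial value for $96\%$ of the time, on long-run average and in expectation.
Examples show that the result fails without homogeneity, without the Feller property, and for $\alpha=1$.
A second theorem needs neither homogeneity nor continuity: for an invariant goal and $\alpha=2$, a measurable Lyapunov function exists if the distance is halved with probability $4/5$ at every late time, uniformly in the initial state.
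\end{abstract}

\section*{Notation}

\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|p{0.7\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning} \\ \hline
$\states$, $\mathbb A$, $\G$ & State space, action space, goal set \\ \hline
$d(s)$ & Distance from $s$ to $\G$ \\ \hline
$\PP_s$, $\E_s$ & Probability and expectation for the closed loop started at $s$ \\ \hline
$\PP_\mu$, $\E_\mu$ & The same with initial distribution $\mu$ \\ \hline
$x^+$, $x^-$ & $\max\{x,0\}$ and $\max\{-x,0\}$ \\ \hline
$\log$ & Natural logarithm, with $\log 0=-\infty$ \\ \hline
$X_t$, $Y_t$ & One-step and accumulated logarithmic growth, see \eqref{eqn_XY} \\ \hline
$\alpha$, $c_\alpha$ & Moment order in \eqref{eqn_growth}, and $c_\alpha:=2^\alpha-2$ \\ \hline
$\K$, $\Theta_t$ & The set $\{d=1\}$ and the direction $S_t/d(S_t)$ (homogeneous case) \\ \hline
$H(f)$ & Entropy $-\int f\log f$ of a probability density on $\R$ \\ \hline
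$\mathcal K_\infty$ & Increasing homeomorphisms of $[0,\infty)$ \\ \hline
\end{tabular}
\end{center}

\section{Introduction}

A converse Lyapunov theorem turns a stability property into a one-step inequality.
For deterministic systems, see \cite{JW} in discrete time and \cite{Rosier} for homogeneous vector fields.
For Markov chains, such theorems cover recurrence \cite{ST}, asymptotic stability in the pathwise sense \cite{THS} and, recently, $\omega$-regular properties \cite{AGIR}.
The hypotheses of these stochastic results concern whole trajectories, for instance the probability that the state remains small at all future times.

Osinenko and Yaremenko \cite{OY} asked whether a policy that stabilizes a controlled Markov chain in some statistical sense gives rise to a Lyapunov function.
They considered policies with a uniform bound on the mean distance to the goal, and policies that succeed with probability at least $1-\eta$ and have a tractable (finitely parametrized) convergence certificate.
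They suggested that tractability is needed.
Here we take up their question for convergence in probability, which constrains only the law of the state at each fixed time and supplies no certificate at all.
In general this property does not make trajectories converge (Example~\ref{exm_walk}).
We show that it does for homogeneous Feller chains with a logarithmic moment bound.

The closest earlier work concerns linear systems.
Khasminskii \cite{Kh67} expressed almost sure stability through the invariant law of the direction of the state.
For linear It\^o equations he related it to stability of small moments and compared the weak and strong notions of stability \cite[Chapter~6]{Kh12}.
Jump linear systems are treated in \cite{FLF}, and Lyapunov characterizations of moment stability are given in \cite{OM,HH}.
Kesten and Spitzer \cite{KS} and Bougerol \cite{Bougerol} analyzed tightness and convergence in distribution of products of i.i.d.\ matrices.
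We claim no novelty in these classical cases.
The matrix structure they rely on is lost under nonlinear feedback.

Without that structure, the usual tool is the lemma of Kesten \cite{Kesten} and Atkinson \cite{Atkinson}: if the partial sums of an integrable stationary sequence tend to $-\infty$ almost surely, then its mean is negative.
Under convergence in probability the lemma is false, as Feller's unfavorable fair game shows \cite{Feller}.
It remains false for bounded increments driven by a Markov chain (Example~\ref{exm_modes}), so a different argument is required.
For the wide range of behavior of stationary and Markov-modulated sums, see \cite{AW,AB}.

The contributions are as follows.
Both theorems assume an invariant goal and the logarithmic moment bound \eqref{eqn_growth} of order $\alpha>1$.
\begin{itemize}
\item For homogeneous Feller chains, convergence in probability from every state is equivalent to the existence of a Lyapunov function and to exponential convergence certificates (Theorem~\ref{thm_main}).
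In this class, tractability is a consequence of convergence.
\item The hypothesis may be weakened further to a time average, with a fixed failure probability $\eta$ and any contraction factor below one.
The admissible $\eta$ depends only on $\alpha$, and $\eta=1/25$ is admissible for $\alpha=2$ in every dimension.
\item If fixed-time contraction holds at all late times uniformly in the initial state, then homogeneity and continuity are unnecessary, and $\eta=1/5$ is admissible for $\alpha=2$ (Theorem~\ref{thm_uniform}).
This also gives a direct theorem for Lyapunov functions that decay in probability.
\end{itemize}

\section{Background and problem statement}

Let $(\states,\mathbb A,p)$ be a controlled Markov chain with Polish state and action spaces and a Borel transition kernel $p$.
A density is not required.
Fix a stationary, possibly randomized, policy $\pi_0$ and let $S_0,S_1,\dots$ be the closed-loop chain.
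A Borel set is called \emph{invariant} if the chain started at any of its points stays in it almost surely.

The goal $\G$ is closed and invariant.
Put
\begin{equation}
\label{eqn_XY}
X_t:=\begin{cases}\log\dfrac{d(S_t)}{d(S_{t-1})},& S_t\notin\G,\\ -\infty,& S_t\in\G,\end{cases}
\qquad Y_0:=0,\qquad Y_t:=X_1+\dots+X_t,
\end{equation}
so that $d(S_t)=d(S_0)e^{Y_t}$.
Our standing assumption is that, for some $\alpha\in(1,2]$,
\begin{equation}
\label{eqn_growth}
\sup_{s\in\states}\E_s\big[(X_1^+)^\alpha\big]<\infty .
\end{equation}
It holds with $\alpha=2$ whenever
\begin{equation}
\label{eqn_power}
\sup_{s\notin\G}\E_s\big[(d(S_1)/d(s))^{q_0}\big]<\infty\quad\text{for some }q_0>0 .
\end{equation}
Downward moves are unrestricted, and the state may jump into $\G$.

\begin{dfn}
\label{dfn_hom}
Let $\states=\M\times\R^n$, where $\M$ is a compact metric space of modes, possibly a single point.
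Let $\G=\M\times\{0\}$, $d(m,z)=\nrm z$ with the Euclidean norm, and $\lambda(m,z):=(m,\lambda z)$.
The closed loop is a \emph{homogeneous Feller chain} if
\begin{itemize}
\item for all $s$ and $\lambda>0$, the law of $S_1$ under $\PP_{\lambda s}$ is the law of $\lambda S_1$ under $\PP_s$;
\item $s\mapsto\E_s[f(S_1)]$ is continuous for every bounded continuous $f$.
\end{itemize}
\end{dfn}

A basic instance is $S_{t+1}=F_tS_t+G_tA_t$ with i.i.d.\ pairs of matrices $(F_t,G_t)$ and a continuous, positively homogeneous feedback $A_t=\pi_0(S_t)$, such as a ReLU network without biases.
The modes allow the coefficients to be driven by any Feller chain on a compact metric space.

\begin{dfn}
\label{dfn_stab}
The policy $\pi_0$ is an \emph{$\eta$-improbable stabilizer on average} if for every $s\notin\G$ there is $r\in(0,1)$, which may depend on $s$, such that
\begin{equation}
\label{eqn_average}
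\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\PP_s\big[d(S_t)>r\,d(s)\big]\le\eta .
\end{equation}
\end{dfn}

\begin{dfn}
\label{dfn_lf}
A measurable $L:\states\to[0,\infty)$ is a \emph{logarithmic Lyapunov function} if there are $c_1,c_2,R,\nu>0$ such that $c_1d\le L\le c_2d$ and, for all $s\notin\G$,
\begin{equation}
\label{eqn_decay}
\E_s\left[\max\left\{\log\frac{L(S_1)}{L(s)},\,-R\right\}\right]\le-\nu .
\end{equation}
\end{dfn}

The truncation at $-R$ strengthens the condition, since rare jumps into $\G$ cannot satisfy it by themselves.
Under \eqref{eqn_power}, a small power of $L$ decays geometrically in mean (Proposition~\ref{prp_direct}).

The \textbf{problem} is to obtain the uniform one-step inequality \eqref{eqn_decay} from \eqref{eqn_average}, which has no rate, no uniformity in $s$ and no bound on overshoot.

\section{Results}

We begin with four propositions.
The first two adapt standard arguments, and the other two contain the main estimates.

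\begin{prp}
\label{prp_direct}
Let $L$ be measurable with $c_1d\le L\le c_2d$, where $c_1,c_2>0$.
Suppose that \eqref{eqn_decay} holds on a Borel set $\B\subseteq\states\setminus\G$, and let $\tau:=\inf\{t\ge0:S_t\notin\B\}$.
\begin{enumerate}
\item[i)] For $0\le\nu'<\nu$ and $\eps>0$ there is $C\ge0$ such that, for all $s$,
\[
\PP_s\big[Y_t\le C-\nu't\ \text{ for all finite }t\le\tau\big]\ge1-\eps .
\]
\item[ii)] Under \eqref{eqn_power}, for all small $q>0$ we have $\E_s[L(S_1)^q]\le(1-q\nu/2)L(s)^q$ on $\B$.
\end{enumerate}
\end{prp}

\begin{prf}
Let $\Delta_t:=\max\{\log(L(S_t)/L(S_{t-1})),-R\}$ for $1\le t\le\tau$, and $\Delta_t:=-\nu$ for $t>\tau$.
The conditional mean of $\Delta_t$ given the past is at most $-\nu$.
By \eqref{eqn_growth}, $\E_s|\Delta_t|^\alpha$ is bounded in $s$ and $t$.
Let $N_t$ be the martingale obtained by summing the conditionally centered $\Delta_t$.
Then
\[
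Y_t\le\log(c_2/c_1)+N_t-\nu t\qquad(t\le\tau).
\]
The von Bahr--Esseen inequality \cite{vBE} states that $\E|N_t|^\alpha\le2\sum_{i\le t}\E|N_i-N_{i-1}|^\alpha$ for a martingale started at zero and $1\le\alpha\le2$.
Hence $\E_s|N_t|^\alpha\le Kt$ with $K$ independent of $s$.
Doob's inequality on dyadic time intervals gives, for $x>0$,
\[
\PP_s\big[N_t>x+(\nu-\nu')t\text{ for some }t\big]\le\sum_{k\ge0}\frac{K2^{k+1}}{(x+(\nu-\nu')2^k)^\alpha}.
\]
Since $\alpha>1$, the sum tends to zero as $x\to\infty$.
This proves i).

For ii), use $(L(S_1)/L(s))^q\le e^{q\Delta_1}\le1+q\Delta_1+\frac12q^2\Delta_1^2e^{q\Delta_1^+}$.
By \eqref{eqn_power}, the mean of $\Delta_1^2e^{q\Delta_1^+}$ is bounded over $s\in\B$ and $q\le q_0/2$.
\end{prf}

For a homogeneous Feller chain, let $\K:=\{d=1\}$, which is compact, and let $\Theta_t:=S_t/d(S_t)$ when $S_t\notin\G$.
For $h\in C(\K)$ put $L_h(s):=d(s)e^{h(s/d(s))}$, with $L_h:=0$ on $\G$.
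This function is continuous on $\states$.

\begin{dfn}
A probability measure $\mu$ on $\K$ is an \emph{obstruction} if, under $\PP_\mu$, the variable $X_1$ is integrable, $\E_\mu[X_1]\ge0$, and $\Theta_1$ has law $\mu$.
\end{dfn}

The next statement is a form of the known duality between invariant measures and uniform drift, cf.\ \cite{Kh67,SS,BS}.
We need it on closed subsets of $\K$ that may fail to be invariant.

\begin{prp}
\label{prp_dual}
For a homogeneous Feller chain, the obstructions form a weakly compact set.
If a nonempty closed set $\F\subseteq\K$ contains the support of no obstruction, then there are $h\in C(\K)$ and $R,\nu>0$ such that $L_h$ satisfies \eqref{eqn_decay} on $\{\lambda\theta:\lambda>0,\ \theta\in\F\}$.
\end{prp}

\begin{prf}
For $h\in C(\K)$, $R>0$ and $\theta\in\K$, let
\[
\Phi_{h,R}(\theta):=\E_\theta\big[\log\max\{L_h(S_1)/L_h(\theta),e^{-R}\}\big].
\]
The integrand is continuous in $(\theta,S_1)$ and has bounded $\alpha$-th moments.
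So $\Phi_{h,R}$ is continuous by the Feller property.
The integrand equals $-R$ if $S_1\in\G$, and $\max\{X_1+h(\Theta_1)-h(\theta),-R\}$ otherwise.
So $\Phi_{h,R}(\theta)$ is convex in $(h,R)$.

We claim that $\mu$ is an obstruction if and only if $\int\Phi_{h,R}\,\mathrm d\mu\ge0$ for all $h$ and $R$.
Necessity follows by dropping the truncation.
Conversely, taking $h=0$ and $R\to\infty$ shows that $X_1$ is integrable with $\E_\mu[X_1]\ge0$.
In particular, $S_1\notin\G$ almost surely.
For general $h$, the same limit gives
\[
\E_\mu[X_1]+\E_\mu[h(\Theta_1)-h(\Theta_0)]\ge0 .
\]
As $h$ may be multiplied by any real number, the second term vanishes, and so $\Theta_1$ has law $\mu$.
The claim is proved.
It shows that the obstructions form a weakly closed, hence compact, set.

We use Fan's minimax theorem \cite{Fan}: maximum and infimum commute for a real function that is concave and upper semicontinuous on a compact convex set in the maximized variable, and convex on a convex set in the other.
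With $\mu$ ranging over the probability measures on $\F$, it gives
\[
\inf_{h,R}\ \max_{\theta\in\F}\Phi_{h,R}(\theta)=\max_\mu\ \inf_{h,R}\int\Phi_{h,R}\,\mathrm d\mu .
\]
The maximum on the right is attained, so it is negative (possibly $-\infty$) by the claim.
Thus $\Phi_{h,R}\le-\nu<0$ on $\F$ for some $h,R,\nu$.
Homogeneity extends this to the cone over $\F$.
\end{prf}

We next show that a chain which is seldom far above its starting level cannot rise quickly, even in mean.
The passage from a small probability to a moment bound is in the spirit of the John--Str\"omberg inequality \cite{Stromberg}.
Neither homogeneity nor continuity is used.

Fix an invariant set $\D$ and a constant $C\ge0$.
For a random time $\sigma\in\{0,1,\dots\}$ that is independent of the chain and has a finite second moment, put
\[
M(\sigma):=\sup_{s\in\D}\Big(\E_s\big[((Y_\sigma-C)^+)^\alpha\big]\Big)^{1/\alpha},
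\qquad
\eta(\sigma):=\sup_{s\in\D}\PP_s[Y_\sigma>C].
\]
By \eqref{eqn_growth} and Minkowski's inequality, $M(\sigma)^\alpha$ is at most a constant times $\E[\sigma^\alpha]$.

\begin{prp}[Slow ascent]
\label{prp_ascent}
\leavevmode
\begin{enumerate}
\item[i)] If two such times $\sigma,\sigma'$ and the chain are mutually independent, then
\begin{equation}
\label{eqn_split}
M(\sigma+\sigma')\le C+\Big(M(\sigma)^\alpha+M(\sigma')^\alpha+c_\alpha\sqrt{\eta(\sigma)\eta(\sigma')}\,\big(M(\sigma)M(\sigma')\big)^{\alpha/2}\Big)^{1/\alpha}.
\end{equation}
\item[ii)] Suppose that $\sum_{t=1}^T\PP_s[Y_t>C]\le\eta T$ for all $s\in\D$ and $T\ge1$.
Then, for every $\gamma>(1+c_\alpha\eta)/\alpha$,
\[
\sup_{s\in\D}\frac1T\sum_{t=1}^T\E_s[Y_t^+]=O(T^\gamma).
\]
\end{enumerate}
\end{prp}

\begin{prf}
We use the elementary inequality (cf.\ \cite{Jameson})
\begin{equation}
\label{eqn_elem}
(x+y)^\alpha\le x^\alpha+y^\alpha+c_\alpha(xy)^{\alpha/2},\qquad x,y\ge0 .
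\end{equation}
To verify it, we may take $x=e^u$ and $y=e^{-u}$ with $u\ge0$.
The expression $(x+y)^\alpha-x^\alpha-y^\alpha$ equals $c_\alpha$ at $u=0$.
With $w:=y/x$, its derivative in $u$ is
\[
\alpha x^\alpha\big[(1+w)^{\alpha-1}(1-w)-1+w^\alpha\big].
\]
The bracket is convex in $\alpha$ and vanishes at $\alpha=1$ and $\alpha=2$, so it is nonpositive.

For i), let $V:=(Y_\sigma-C)^+$ and $W:=(X_{\sigma+1}+\dots+X_{\sigma+\sigma'}-C)^+$.
Then $(Y_{\sigma+\sigma'}-C)^+\le C+V+W$.
Condition on $\sigma$ and $S_0,\dots,S_\sigma$.
By the Markov property and invariance of $\D$, the conditional mean of $W^\alpha$ is at most $M(\sigma')^\alpha$.
By Cauchy--Schwarz, that of $W^{\alpha/2}$ is at most $\sqrt{\eta(\sigma')}M(\sigma')^{\alpha/2}$.
Likewise, $\E_s[V^{\alpha/2}]\le\sqrt{\eta(\sigma)}M(\sigma)^{\alpha/2}$.
Now \eqref{eqn_elem} and Minkowski's inequality give \eqref{eqn_split}.

For ii), let $\sigma_x$ be geometric on $\{1,2,\dots\}$ with mean $x\ge1$.
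Its mass function is nonincreasing, so its law is a mixture of uniform laws on sets $\{1,\dots,T\}$.
Hence $\eta(\sigma_x)\le\eta$.

Fix a small $\eps>0$ and let $x':=x/(1-\eps)$.
Discarding each success in a sequence of Bernoulli trials with probability $\eps$ shows that $\sigma_{x'}$ has the law of $\sigma_x+J\sigma'$.
Here $J$ is Bernoulli with mean $\eps$, $\sigma'$ is a copy of $\sigma_{x'}$, and the three variables are independent.
Write $M:=M(\sigma_x)$ and $M':=M(\sigma_{x'})$.
Since $Y_0=0\le C$, we have $M(J\sigma')^\alpha=\eps(M')^\alpha$ and $\eta(J\sigma')\le\eps\eta$.
So \eqref{eqn_split} yields
\[
M'\le C+\big(M^\alpha+\eps(M')^\alpha+\eps c_\alpha\eta\,(MM')^{\alpha/2}\big)^{1/\alpha}.
\]
If $M'\ge\max\{M,C/\eps^2\}$, it follows that
\[
(1-\eps^2)^\alpha(M')^\alpha\le M^\alpha+\eps(1+c_\alpha\eta)(M')^\alpha .
\]
In all cases, therefore, $M'\le\max\{\Gamma M,C/\eps^2\}$, where
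\[
\Gamma:=\big((1-\eps^2)^\alpha-\eps(1+c_\alpha\eta)\big)^{-1/\alpha}=1+\frac{1+c_\alpha\eta}{\alpha}\,\eps+O(\eps^2).
\]
Choose $\eps$ so small that $1<\Gamma\le(1-\eps)^{-\gamma}$.
Iterating from the interval $1\le x\le1/(1-\eps)$, on which $M(\sigma_x)$ is bounded, gives $M(\sigma_x)=O(x^\gamma)$.
Finally, $\PP[\sigma_{2T}=t]\ge1/(4T)$ for $1\le t\le T$.
Thus the average in ii) is at most $4(C+M(\sigma_{2T}))$.
\end{prf}

The opposing estimate says that stationary sums which usually decrease must spread out almost linearly.
The reason is that the two halves of a long trajectory then occupy nearly disjoint ranges.
Each doubling of the horizon adds nearly one bit to the entropy of the occupation measure.

\begin{prp}[Fast spreading]
\label{prp_spread}
Let $Y_t$ be the partial sums of any stationary sequence of integrable real random variables.
Suppose that, for some $c,\eta,\gamma>0$,
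\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\PP[Y_t>-c]\le\eta,
\qquad
\frac1T\sum_{t=1}^T\E|Y_t|=O(T^\gamma).
\]
Then $\gamma\ge1-\sqrt{5\eta/2}\,/\log2$.
\end{prp}

\begin{prf}
First, let $f,g$ be bounded, compactly supported probability densities on $\R$, and put
\[
\rho(f,g):=\iint_{y<y'}f(y)g(y')\,\mathrm dy\,\mathrm dy'.
\]
We claim that, for every $b>0$,
\begin{equation}
\label{eqn_entropy}
H\Big(\frac{f+g}2\Big)-\frac{H(f)+H(g)}2\ \ge\ \log2-\frac{b\,\rho(f,g)}4-\frac5{3b}.
\end{equation}
Let $J=\pm1$ be a fair sign, and let $Z$ have density $f$ if $J=1$ and $g$ if $J=-1$.
The left side of \eqref{eqn_entropy} is the mutual information of $J$ and $Z$.
It equals $\log2$ minus the conditional Shannon entropy $H(J\mid Z)$.

Let $F,G$ be the distribution functions of $f,g$.
The variable $U:=(F(Z)+G(Z)-1)/2$ is uniform on $[-1/2,1/2]$, and
\[
\E|U|=\frac14,\qquad \E[JU]=\frac14\int(f-g)(F+G)=\frac{1-2\rho(f,g)}4 .
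\]
Compare the conditional law of $J$ with the weights $(1+e^{-bjU})^{-1}$, $j=\pm1$, which sum to one.
Gibbs' inequality gives
\begin{align*}
H(J\mid Z)&\le\E\big[\log(1+e^{-bJU})\big]
=\frac b2\,\E\big[|U|-JU\big]+\E\big[\log(1+e^{-b|U|})\big]\\
&\le\frac{b\,\rho(f,g)}4+\frac2b\int_0^\infty\log(1+e^{-x})\,\mathrm dx .
\end{align*}
The last integral equals $\sum_{k\ge1}(-1)^{k+1}k^{-2}=0.822\ldots<5/6$.
This proves \eqref{eqn_entropy}.

Now rescale so that $c=1$.
For $N=2^k$, define the random densities
\[
f_k:=\frac1N\sum_{t=0}^{N-1}\one_{[Y_t,Y_t+1)},\qquad
g_k:=\frac1N\sum_{t=N}^{2N-1}\one_{[Y_t,Y_t+1)} .
\]
Their entropies lie in $[0,\log N]$, and $f_{k+1}=(f_k+g_k)/2$.
Entropy is invariant under translation, so stationarity gives $\E[H(g_k)]=\E[H(f_k)]=:H_k$.

A point of $[Y_v,Y_v+1)$ can exceed a point of $[Y_u,Y_u+1)$ only if $Y_v-Y_u>-1$.
The number of pairs $0\le u<N\le v<2N$ with $v-u=t$ is at most $\min\{N,2N-t\}$.
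The latter is the number of integers $T\in[N,2N-1]$ with $T\ge t$.
Consequently,
\[
\E[\rho(f_k,g_k)]\le\frac1{N^2}\sum_{T=N}^{2N-1}\sum_{t=1}^T\PP[Y_t>-1]\le\frac32\eta+o(1)\qquad(k\to\infty).
\]
Take expectations in \eqref{eqn_entropy} with $b:=\sqrt{40/(9\eta)}$.
We obtain
\[
\liminf_{k\to\infty}\,(H_{k+1}-H_k)\ge\log2-\sqrt{5\eta/2}.
\]

On the other hand, Gibbs' inequality with the density $e^{-|y|/\ell}/(2\ell)$ gives
\[
H(f_k)\le\log(2\ell)+\frac1\ell\int|y|f_k(y)\,\mathrm dy .
\]
With $\ell:=1+N^{-1}\sum_{t<N}\E|Y_t|$, this yields $H_k\le\log(2\ell)+1\le k\gamma\log2+O(1)$.
Comparing the two bounds completes the proof.
\end{prf}

The exponents in Propositions~\ref{prp_ascent} and~\ref{prp_spread} are incompatible when
\begin{equation}
\label{eqn_eta}
\frac{1+c_\alpha\eta}{\alpha}+\frac{\sqrt{5\eta/2}}{\log2}<1 .
\end{equation}
Since $\alpha>1$, all small $\eta>0$ satisfy \eqref{eqn_eta}.
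For $\alpha=2$ and $\eta=1/25$, the left side is less than $0.54+0.457$.

Proposition~\ref{prp_ascent} needs a bound that is uniform over an invariant set, whereas \eqref{eqn_average} is pointwise.
The proof of the main theorem obtains this uniformity on a minimal set supporting an obstruction.

\begin{thm}[Converse LF from convergence in probability]
\label{thm_main}
Let the closed loop be a homogeneous Feller chain satisfying \eqref{eqn_growth}, and let $\eta>0$ satisfy \eqref{eqn_eta}.
The following are equivalent.
\begin{enumerate}
\item[i)] The policy $\pi_0$ is an $\eta$-improbable stabilizer on average.
\item[ii)] For every initial state, $d(S_t)\to0$ in probability.
\item[iii)] There is $\nu'>0$ such that for every $\eps>0$ there is $C_\eps$ with
\begin{equation}
\label{eqn_cert}
\PP_s\big[d(S_t)\le C_\eps\,d(s)\,e^{-\nu't}\ \text{ for all }t\ge0\big]\ge1-\eps\qquad\text{for all }s\in\states .
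\end{equation}
\item[iv)] There is a locally Lipschitz logarithmic Lyapunov function $L$ with $L(\lambda s)=\lambda L(s)$ for $\lambda>0$.
\end{enumerate}
When they hold and $\M$ is a point, $L$ can be chosen smooth away from the origin.
When they hold together with \eqref{eqn_power}, for all small $q>0$ we have
\begin{equation}
\label{eqn_mean}
\E_s[L(S_1)^q]\le(1-q\nu/2)\,L(s)^q\qquad\text{for all }s\in\states .
\end{equation}
\end{thm}

\begin{prf}
Proposition~\ref{prp_direct} with $\B=\states\setminus\G$ shows that iv) implies iii) and, under \eqref{eqn_power}, also \eqref{eqn_mean}.
Clearly iii) implies ii), and ii) implies i).

Assume i).
Choose $\delta>0$ so that $\eta':=\eta+2\delta$ still satisfies \eqref{eqn_eta}.
In Steps 1--4 we suppose that an obstruction exists and derive a contradiction.

\emph{Step 1: a minimal set.}
Order by inclusion the closed subsets of $\K$ that contain the support of an obstruction.
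Along a totally ordered subfamily, the corresponding sets of obstructions are nested, nonempty and compact, by Proposition~\ref{prp_dual}.
They have a common element, whose support lies in the intersection of the subfamily.
By Zorn's lemma there is a minimal set $\K_*$.
By minimality, it is the support of an obstruction $\mu$.

The set $\D:=\G\cup\{\lambda\theta:\lambda>0,\ \theta\in\K_*\}$ is closed.
The function $\theta\mapsto\PP_\theta[S_1\in\D]$ is therefore upper semicontinuous.
It equals one $\mu$-almost everywhere, hence everywhere on $\K_*$.
By homogeneity and invariance of $\G$, the set $\D$ is invariant.

\emph{Step 2: uniformity on an open piece.}
For each $t$, the function $\theta\mapsto\PP_\theta[d(S_t)>1]$ is lower semicontinuous.
So the sets
\[
\K_N:=\Big\{\theta\in\K_*:\ \sum_{t=1}^T\PP_\theta[Y_t>0]\le(\eta+\delta)T\ \text{ for all }T\ge N\Big\}
\]
are closed.
By i), they cover $\K_*$.
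By Baire's theorem, some $\K_N$ contains a nonempty set $\U$ that is open relative to $\K_*$.
By \eqref{eqn_growth} and Markov's inequality, there is $C_1\ge0$ with $\PP_s[Y_t>C_1]\le\eta$ for all $s$ and all $t<N$.
Treating $T<N$ and $T\ge N$ separately, we get
\begin{equation}
\label{eqn_onU}
\sum_{t=1}^T\PP_\theta[Y_t>C_1]\le(\eta+\delta)T\qquad(\theta\in\U,\ T\ge1).
\end{equation}
The same bound holds on the cone over $\U$ by homogeneity, and trivially on $\G$.

\emph{Step 3: uniformity on $\D$.}
The set $\F:=\K_*\setminus\U$ is a proper closed subset of $\K_*$, so it contains the support of no obstruction.
Let $\tau$ be the first exit time from $\B:=\{\lambda\theta:\lambda>0,\ \theta\in\F\}$.
By Propositions~\ref{prp_dual} and~\ref{prp_direct}, there is $C_2\ge0$ such that the event
\[
\Omega_0:=\{Y_t\le C_2\ \text{ for all finite }t\le\tau\}
\]
has probability at least $1-\delta$ from every state.
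If $\F$ is empty, this is trivial, because then $\tau=0$.

Start the chain in $\D$.
If $\tau<\infty$, then $S_\tau$ lies in $\G$ or in the cone over $\U$.
On $\Omega_0$, the inequality $Y_t>C_1+C_2$ forces $\tau<t$ and $X_{\tau+1}+\dots+X_t>C_1$.
The strong Markov property and \eqref{eqn_onU} now give
\begin{equation}
\label{eqn_onD}
\sum_{t=1}^T\PP_s[Y_t>C_1+C_2]\le\delta T+(\eta+\delta)T=\eta'T\qquad(s\in\D,\ T\ge1).
\end{equation}

\emph{Step 4: the contradiction.}
Under $\PP_\mu$, the direction $\Theta_1$ has law $\mu$.
By homogeneity and the Markov property, $(X_t)$ is thus stationary.
It is integrable with nonnegative mean, so $\E_\mu|Y_t|\le2\E_\mu[Y_t^+]$.
By \eqref{eqn_onD} and Proposition~\ref{prp_ascent},
\[
\frac1T\sum_{t=1}^T\E_\mu|Y_t|=O(T^\gamma)\qquad\text{for every }\gamma>\frac{1+c_\alpha\eta'}{\alpha}.
\]
Let $u_c(\theta):=\limsup_TT^{-1}\sum_{t=1}^T\PP_\theta[Y_t>-c]$.
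As $c\downarrow0$, these functions decrease to a limit that is at most $\eta$ everywhere, by i).
By the reverse Fatou lemma and dominated convergence, for small $c>0$ we have
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\PP_\mu[Y_t>-c]\le\int u_c\,\mathrm d\mu\le\eta'.
\]
Proposition~\ref{prp_spread} gives $(1+c_\alpha\eta')/\alpha\ge1-\sqrt{5\eta'/2}\,/\log2$, contrary to the choice of $\eta'$.

\emph{Step 5: the Lyapunov function.}
There is no obstruction.
Proposition~\ref{prp_dual} with $\F=\K$ provides a logarithmic Lyapunov function $L_h$.
Replace $h$ by a Lipschitz function within $\nu/4$ of it in the uniform norm, chosen smooth if $\M$ is a point.
Then \eqref{eqn_decay} holds with $\nu/2$ in place of $\nu$, and $L_h$ has the stated regularity.
\end{prf}

\begin{rem}
The bound \eqref{eqn_cert} implies almost sure convergence, and it belongs to the exponential tractable class of \cite[Example~1]{OY}.
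Within its setting, Theorem~\ref{thm_main} also covers the pathwise $\eta$-improbable stabilizers of \cite{OY} for every $\eta<1$.
Indeed, if the probability of convergence is at least $1-\eta>0$ from every state, then it equals one by L\'evy's zero--one law.
\end{rem}

\begin{exm}
Consider finitely many homogeneous Feller chains on $\R^n$ that satisfy \eqref{eqn_growth}, switched by a deterministic signal.
Take for $\M$ the compact space of all signals, with the shift as mode dynamics.
If the state tends to zero in probability for each signal and each initial state, then \eqref{eqn_cert} holds with constants common to all signals.

Next, consider an It\^o equation whose drift and diffusion are Lipschitz and positively homogeneous of degree one.
Sampled at integer times, it is a homogeneous Feller chain satisfying \eqref{eqn_power}.
So convergence in probability from every state implies exponential decay of a small moment, however degenerate the noise is.
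\end{exm}

Allowing time averages in i) gives a criterion that does not mention convergence at all.

\begin{crl}
Let a homogeneous Feller chain satisfy \eqref{eqn_growth}.
Suppose that for each $s$ the measures $T^{-1}\sum_{t=1}^T\PP_s[S_t\in\bullet]$, $T\ge1$, form a tight family.
Then a logarithmic Lyapunov function exists if and only if every stationary distribution is concentrated on $\G$.
\end{crl}

\begin{prf}
By the Feller property, every weak limit point of these measures as $T\to\infty$ is stationary.
If all such limits are concentrated on $\G$, then for $s\notin\G$ the mass of the closed set $\{d\ge d(s)/2\}$ tends to zero.
This gives Theorem~\ref{thm_main}\,i).
Conversely, a logarithmic Lyapunov function makes $d(S_t)$ tend to zero from every state, by Proposition~\ref{prp_direct}.
This rules out stationary mass outside $\G$.
\end{prf}

We now drop homogeneity and continuity, and assume uniformity in the initial state instead.
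A doubling argument then replaces the entropy estimate.

\begin{thm}[Converse LF from uniform fixed-time bounds]
\label{thm_uniform}
Let $\G$ be invariant and let \eqref{eqn_growth} hold.
Let $r\in(0,1)$, and let $\eta\in(0,1)$ satisfy
\begin{equation}
\label{eqn_eta2}
2+c_\alpha\eta<(2-2\eta)^\alpha ,
\end{equation}
as is the case for $\alpha=2$ and $\eta=1/5$.
Then a logarithmic Lyapunov function exists if and only if there is $T\ge1$ with
\begin{equation}
\label{eqn_dyadic}
\PP_s\big[d(S_t)\le r\,d(s)\big]\ge1-\eta\qquad\text{for all }s\notin\G\text{ and }t\in\{T,2T,4T,\dots\}.
\end{equation}
In that case \eqref{eqn_cert} holds, and under \eqref{eqn_power} so does \eqref{eqn_mean}.
\end{thm}

\begin{prf}
Necessity of \eqref{eqn_dyadic} and the last sentence follow from Proposition~\ref{prp_direct}.
Assume \eqref{eqn_dyadic}, and put $t_k:=2^kT$ and $b_k:=2^k\log(1/r)$.
Inequality \eqref{eqn_split} with $\D=\states$ and $C=0$ gives $M(t_{k+1})^\alpha\le(2+c_\alpha\eta)M(t_k)^\alpha$.
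Hence
\[
\sup_s\E_s[Y_{t_k}^+]\le M(T)\,(2+c_\alpha\eta)^{k/\alpha}.
\]

Let $Q_k:=\inf_s\E_s[\min\{Y_{t_k}^-,b_k\}]$, so that $Q_0\ge(1-\eta)b_0$.
Write $Y_{t_{k+1}}=V+W$, where $V$ and $W$ are the sums of the first and the last $t_k$ increments.
Then
\[
\min\{(V+W)^-,2b_k\}\ge\min\{V^-,b_k\}\,\one_{\{W\le0\}}+\one_{\{V\le0\}}\min\{W^-,b_k\},
\]
since the right side vanishes unless $V\le0$ and $W\le0$.
By the Markov property at time $t_k$, each term on the right has mean at least $(1-\eta)Q_k$.
So $Q_k\ge(2-2\eta)^kQ_0$.
By \eqref{eqn_eta2}, we can fix $k$ such that $N:=t_k$ and $b:=b_k$ satisfy
\[
\sup_s\E_s[\max\{Y_N,-b\}]\le-2 .
\]

Let $X_t^R:=\max\{X_t,-R\}$.
Distinguishing whether some increment is truncated, we see that
\[
\sum_{t=1}^NX_t^R\le\max\{Y_N,-b\}+\Big(\sum_{t=1}^NX_t^++b-R\Big)^+ .
\]
By \eqref{eqn_growth}, for large $R$ the last term has mean at most one from every state.
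Fix such an $R$.
Let $P$ be the transition operator of the closed loop, and define the bounded measurable functions
\[
g(s):=\E_s[X_1^R],\qquad h:=\sum_{t=0}^{N-1}\frac{N-1-t}{N}\,P^tg .
\]
Then $g+Ph-h=N^{-1}\sum_{t=0}^{N-1}P^tg\le-1/N$.
Put $L:=d\,e^h$.
For $s\notin\G$,
\[
\max\Big\{\log\frac{L(S_1)}{L(s)},\,-R-2\sup|h|\Big\}\le X_1^R+h(S_1)-h(s).
\]
Taking expectations gives \eqref{eqn_decay} with $\nu=1/N$.
\end{prf}

The following examples show what happens when a hypothesis is removed.
In each of them \eqref{eqn_cert} fails.

\begin{exm}[Homogeneity and the size of $\eta$]
\label{exm_walk}
Let $B_t$ be i.i.d.\ fair signs and $\G=\{0\}\subset\R$.
The chain $S_{t+1}=\min\{e^{B_t}|S_t|,1\}$ is Feller and satisfies \eqref{eqn_power}, but it is not homogeneous.
For $S_0\ne0$, the process $-\log S_t$, $t\ge1$, is a reflected symmetric random walk.
So $S_t\to0$ in probability, while $S_t=1$ infinitely often almost surely.

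The chain $S_{t+1}=e^{B_t}S_t$ is homogeneous and Feller, and its nonzero trajectories are almost surely unbounded.
By the central limit theorem, it satisfies \eqref{eqn_average} with $\eta=1/2$, and \eqref{eqn_dyadic} with every $\eta>1/2$.
\end{exm}

\begin{exm}[The case $\alpha=1$]
\label{exm_feller}
We use a game of the type introduced in \cite{Feller}.
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ nonnegative integers whose tail $\PP[\xi_1>x]$ is asymptotic to $1/(x\log^2x)$.
Their mean $\bar\xi$ is finite.
The centered walk $Z_k:=\sum_{i\le k}(\xi_i-\bar\xi)$ has $\limsup Z_k=\infty$ almost surely.

Nevertheless, $Z_k\to-\infty$ in probability.
To see this, replace by zero each of $\xi_1,\dots,\xi_k$ that exceeds $k/\log k$.
This changes $Z_k$ with probability $O(1/\log k)$.
The modified sum has mean asymptotic to $-k/\log k$ and variance $O(k^2/\log^3k)$, so Chebyshev's inequality applies.
Thus $S_t=e^{\xi_t-\bar\xi}S_{t-1}$ is a homogeneous Feller chain that satisfies \eqref{eqn_growth} with $\alpha=1$ and converges in probability, but not almost surely.
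\end{exm}

\begin{exm}[Continuity and exceptional states]
\label{exm_modes}
Let $n=1$, and let $\M=\{0,1,\dots,\infty\}$ be the one-point compactification of the nonnegative integers.
Consider the transitions
\[
(m,z)\mapsto(m-1,ez)\quad(1\le m<\infty),\qquad (0,z)\mapsto(\xi,e^{-\bar\xi}z),
\]
where $\xi$ is a fresh copy of $\xi_1$ from Example~\ref{exm_feller}.
Here $X_t\in\{1,-\bar\xi\}$ as long as $z\ne0$.

Start in mode $0$ with $z\ne0$.
At the $k$-th return to this mode, $Y$ equals $Z_k$, so the trajectory is unbounded.
If $N_t$ counts the downward steps up to time $t$, then $Y_t=t-(1+\bar\xi)N_t$.
Given $x>0$, let $k:=\lfloor(t+x)/(1+\bar\xi)\rfloor$.
Downward step number $k+1$ occurs at time $1+k(1+\bar\xi)+Z_k$.
So $Z_k\le-x-1$ implies $N_t\ge k+1$, and hence $Y_t<-x$.
Thus $d(S_t)\to0$ in probability from mode $0$, and therefore from every finite mode.

With the rule $(\infty,z)\mapsto(\infty,ez)$, the chain is homogeneous and Feller, and convergence fails only from mode $\infty$.
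So convergence from an open dense set of states is not enough.
With the rule $(\infty,z)\mapsto(\infty,0)$, convergence holds from every state, and the Feller property fails only at mode $\infty$.
So continuity cannot be omitted from Theorem~\ref{thm_main}, nor uniformity from Theorem~\ref{thm_uniform}.
\end{exm}

\subsection{Corresponding direct Lyapunov results}

The functions constructed above can be used without knowing $\pi_0$.
Suppose that \eqref{eqn_mean} holds.
Its left side is an average over the actions of $\pi_0$.
Hence at every state $s$ there is an action $a$ with
\[
\int L(s')^q\,p(\mathrm ds'\mid s,a)\le(1-q\nu/2)\,L(s)^q .
\]
Under any policy that selects such actions, even a discontinuous or history-dependent one, the process $(1-q\nu/2)^{-t}L(S_t)^q$ is a nonnegative supermartingale.
Therefore
\[
\E[d(S_t)^q]\le(c_2/c_1)^q\,(1-q\nu/2)^t\,d(S_0)^q
\]
for each deterministic initial state, and the maximal inequality for supermartingales gives \eqref{eqn_cert}.

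A different direct argument, outlined in \cite[Section~3.1]{OY}, starts from a function that decays in one step with probability $1-\eta$.
That condition alone is insufficient for every $\eta\in(0,1)$.
Let a scalar state be halved with probability $1-\eta$ and multiplied by $2^{2/\eta}$ otherwise.
Then $|s|$ decays with probability $1-\eta$, but the logarithmic drift is $(1+\eta)\log2>0$, and nonzero trajectories diverge.
Decay in probability does become sufficient when it is required at all dyadic horizons.

\begin{prp}[LF decaying in probability]
Let $\G$ be invariant, and let $V$ be measurable with $\kappa_{\mathrm{low}}(d)\le V\le\kappa_{\mathrm{up}}(d)$ for some $\kappa_{\mathrm{low}},\kappa_{\mathrm{up}}\in\mathcal K_\infty$.
Assume \eqref{eqn_growth} with $\alpha=2$ for $V$ in place of $d$.
Suppose that, for some $r\in(0,1)$ and $T\ge1$,
\[
\PP_s[V(S_t)\le rV(s)]\ge4/5\qquad\text{for all }s\notin\G\text{ and }t\in\{T,2T,4T,\dots\}.
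\]
Then there is $\nu'>0$ such that for every $\eps>0$ there is $C_\eps$ with
\[
\PP_s\Big[d(S_t)\le\kappa_{\mathrm{low}}^{-1}\big(C_\eps\,\kappa_{\mathrm{up}}(d(s))\,e^{-\nu't}\big)\ \text{ for all }t\ge0\Big]\ge1-\eps\qquad\text{for all }s\in\states .
\]
\end{prp}

\begin{prf}
The proofs of Theorem~\ref{thm_uniform} and of Propositions~\ref{prp_direct} and~\ref{prp_ascent} use only that $d$ is a nonnegative measurable function with zero set $\G$ that satisfies \eqref{eqn_growth}.
So \eqref{eqn_cert} holds with $V$ in place of $d$.
The bounds on $V$ give the claim.
\end{prf}

\section{Conclusion}

For homogeneous Feller chains with a logarithmic growth moment of order above one, convergence in probability from every state, uniform exponential certificates and Lyapunov functions are equivalent.
The proof compares how fast the logarithm of the distance can rise with how fast it must spread.
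Under the same moment bound, homogeneity and continuity can be exchanged for fixed-time bounds that are uniform in the initial state.

Both theorems tolerate a fixed failure probability, but we have not determined the largest one.
For $\alpha=2$, the supremum of the admissible values lies in $[1/25,1/2]$ for Theorem~\ref{thm_main} and in $[1/5,1/2]$ for Theorem~\ref{thm_uniform}.

\end{document}
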